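# Optimal Monotone Bonferroni Procedures for Rare Events under Arbitrary Dependence, up to a Polynomial Factor in the Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many binary endpoints are tested, discreteness can make the necessary multiplicity adjustment much smaller than the number of tests. We ask how small it can be. Subjects are independent, and identically distributed within groups. Endpoints are arbitrarily dependent, and the null hypothesis is any set of event rates closed under scaling down. We give an explicit adjusted $p$-value that controls the expected number of false rejections, and hence the familywise error rate (FWER). We compare it with all monotone procedures: those that use only the count tables and never raise an adjusted $p$-value when another table is lowered or deleted.

Consider any data set and any table whose counts are at most the square roots of the group sizes. No monotone procedure with the same error control improves on our adjusted $p$-value by more than a polynomial in the counts of that table. The polynomial depends on the number of groups, but not on the number of endpoints, the sample sizes or the level. The bound also holds against monotone procedures that control only the FWER, provided that they charge repeated tables in full or that no other table dominates the tested one. In an asymptotic rare-event model, the new procedure detects effects that the modified Bonferroni procedure of Zhu and Guo misses.

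## 1 Introduction

A safety analysis compares the frequencies of many adverse events between treatment groups. Significant pattern mining makes the same comparison for a far larger collection of features. In both settings most tables contain few events. A Bonferroni adjustment for all of them then spends most of the error rate on tests that can hardly reject.

Tarone [15] reduced the adjustment by discarding tables that cannot reach significance. Hommel and Krummenauer [8] and Roth [13] refined his procedure, and it is widely used in pattern mining [14, 16]. Westfall and Wolfinger [19], He and Heyse [7] and Zhu and Guo [20] use the whole null distribution of each $p$-value. Ristl et al. [12] optimize critical values for given null distributions and a chosen objective. Permutation methods also exploit dependence; see Corradini et al. [3] for recent improvements. They require an assumption on the joint null distribution [18] and can fail without it [10].

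Zhu and Guo end their paper with two questions. One is whether their procedures are optimal under arbitrary dependence, and the other is how to proceed when the null distributions are unknown. For count tables the questions are connected. The null distribution of a table depends on an unknown rate. Conditioning on its own margin removes that rate, but the critical value depends on the margins of all the tables, and Example 2.1 shows that this matters. We therefore pose the optimality question directly in the sampling model: given the observed tables, what is the smallest adjusted $p$-value that a valid procedure can report?

For rare events and monotone Bonferroni-type procedures, defined in Section 2, we answer this up to a polynomial in the counts of the tested table. Fisher's $p$-value can be exponentially small in those counts, so the result identifies the exponential order of the best adjustment. The answer is the quantity $\Psi_i$ in (3.1). We prove the following.

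1. A polynomial multiple of $\Psi_i$ controls the expected number of false rejections, for all sample sizes and any dependence among endpoints (Theorem 3.1).
2. At a table with counts at most the square roots of the group sizes, every monotone procedure with this control reports at least $\Psi_i$ divided by a polynomial, or at least one. There are corresponding bounds under FWER control (Theorem 3.2).

Thus one procedure nearly matches all these competitors on each data set, including a competitor designed for that data set. We know of no earlier result of this kind for discrete multiple testing.

Several ingredients have precedents. Counting the tests that pass a filter, and dividing by the probability of passing, is the conditionalization of Ellis, Pecanka and Goeman [4]. Their guarantees need independence or conditions on the dependence. Langford and McAllester [11] use an observed histogram to limit a union bound in learning theory. Maximizing over a nuisance parameter is classical [2]. Our coupling plays the role that positive regression dependence plays in [1], and the reciprocals of our adjusted $p$-values are, after scaling, compound e-values [9, 17]. The new steps are a counting inequality for arbitrarily dependent endpoints (Lemma 7.1) and a least favorable construction that matches it.

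Section 2 fixes the model and the class of competitors. Section 3 contains the procedures and the main theorems. Sections 4 and 5 give power comparisons and a small application, Section 6 discusses limitations, and the proofs are collected in Section 7.

## 2 Preliminary

There are $G$ groups, of sizes $n_1,\dots,n_G\ge2$. The *record* of a subject is a vector in $\{0,1\}^m$ showing which of $m$ events occurred. Let $X_{ig}$ be the number of subjects in group $g$ with event $i$, and let $\theta_{ig}$ be its rate. We call $X_i=(X_{i1},\dots,X_{iG})$ the *table* of endpoint $i$ and put $\theta_i=(\theta_{i1},\dots,\theta_{iG})$. Inequalities between vectors are coordinatewise.

**Assumption 2.1.** The records are independent, and identically distributed within each group. Their distributions are otherwise arbitrary and may differ between groups.

We test $H_i:\theta_i\in\Theta$ for $i=1,\dots,m$. The set of true hypotheses is $I_0$.

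**Assumption 2.2.** The set $\Theta\subseteq[0,1]^G$ is nonempty, and $s\theta\in\Theta$ whenever $\theta\in\Theta$ and $0<s\le1$.

Examples are equality of two or more rates, equality of rates within each of several strata, an upper bound on a relative risk, and an upper bound on a single rate.

A single-step procedure $\phi$ assigns to $H_i$ an adjusted $p$-value $\phi_i\in[0,\infty]$. This is a function of $X_i$ and the multiset of the other tables, defined for every $m$. We do not truncate it at one. Put $V_\alpha=\#\{i\in I_0:\phi_i\le\alpha\}$. The procedure *controls the FWER* if $\Pr(V_\alpha\ge1)\le\alpha$. It *controls the per-family error rate* (PFER) if $E V_\alpha\le\alpha$. Both are required for all $\alpha\in(0,1)$, all $m$ and all distributions satisfying Assumption 2.1. PFER control is the guarantee given by the Bonferroni argument [6], and it implies FWER control.

**Definition 2.1.** A procedure is *monotone* if $\phi_i$ does not increase when another table is deleted or has one of its counts lowered.

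**Definition 2.2.** A procedure is *homogeneous* if, when every table is repeated $r$ times, each adjusted $p$-value $\phi_i$ becomes at least $\min\{1,r\phi_i\}$.

By a valid *Bonferroni-type* procedure we mean one that controls the PFER, or one that is homogeneous and controls the FWER.

To describe the existing procedures, take $G=2$ and the null hypothesis of equal rates. Let $P_i$ be Fisher's one-sided $p$-value for an excess in group 1. Let $F_l$ be the null distribution function of $P_l$ given the total $X_{l1}+X_{l2}$, and let $p_l^*$ be its smallest attainable value.

**Procedure 2.1 (Modified Tarone [8]).** Report $P_i\cdot\#\{l:p_l^*\le P_i\}$.

**Procedure 2.2 (Modified Bonferroni [20]).** Report $\sum_l F_l(P_i)$.

The second value is at most the first, which is at most the Bonferroni value $mP_i$. All three procedures are homogeneous. Bonferroni's procedure is monotone. So is Procedure 2.1 in the form used in pattern mining [14], which counts every table whose total reaches a cutoff. Procedure 2.2 is not exactly monotone, because $F_l(t)$ fluctuates with the total.

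The proofs of error control for these procedures treat the $F_l$ as fixed. They apply conditionally if the true null endpoints have the same joint distribution in both groups. Equal rates alone are not enough.

**Example 2.1.** Let $n_1=n_2=100$ and $m=300$, with every rate equal to $0.01$. In group 1 the events are independent. In group 2 a subject has either all the events or none. Suppose that no subject in group 2 is affected and that exactly one endpoint has five or more events. Procedures 2.1 and 2.2 then give that endpoint an adjusted $p$-value below $1/32$. With $q=\Pr\{\mathrm{Bin}(100,0.01)\ge5\}\approx0.003432$, their FWER at level $0.05$ is at least
$$0.99^{100}\cdot300\,q(1-q)^{299}>0.13 .$$

## 3 Proposed Procedures for Discrete Data

### 3.1 A new single-step procedure

Write $\operatorname{bin}(u;n,p)$ and $\operatorname{tail}(u;n,p)$ for the probabilities that a $\mathrm{Bin}(n,p)$ variable equals $u$ and is at least $u$. For tables $j\le x$, define
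$$K(j)=\#\{l:X_l\ge j\},\qquad f_\theta(x)=\prod_g\operatorname{bin}(x_g;n_g,\theta_g),$$
$$S_\theta^x(j)=\prod_g\operatorname{tail}(j_g;\,n_g-x_g+j_g,\,\theta_g).$$
If $f_\theta(x)>0$, then $S^x_\theta(j)>0$. With $x=X_i$, put
$$\Psi_i=\sup_{\theta\in\Theta:\ f_\theta(x)>0}\ f_\theta(x)\,\min_{0\le j\le x}\frac{K(j)}{S_\theta^x(j)},\tag{3.1}$$
where an empty supremum is zero.

The formula can be read as follows. An endpoint with rates $\theta$ passes the filter $X_l\ge j$ with probability roughly $S_\theta^x(j)$, and only $K(j)$ tables did pass. Each filter therefore suggests an upper bound on the number of such endpoints. We take the best bound, multiply by the probability of the tested table, and maximize over the null rates. Only filters lying below the tested table are allowed.

**Procedure 3.1.** With $x=X_i$ and $\bar x=G^{-1}\sum_gx_g$, report
$$\tilde P_i=\{2(\bar x+2)^4\}^G\,\Psi_i ,$$
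and reject $H_i$ if $\tilde P_i\le\alpha$.

The other tables enter only through the counts $K(j)$, so the procedure is monotone and homogeneous.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2,*
$$\sum_{i\in I_0}E\big(1/\tilde P_i\big)\le1 .$$
*In particular, Procedure 3.1 controls the PFER and the FWER.*

### 3.2 Optimality

**Theorem 3.2.** *Let $\phi$ be a monotone procedure. Take any data set and any $i$ whose table $x=X_i$ satisfies $x_g\le n_g/2$ for all $g$. Put*
$$c(x)=12\prod_g\Big\{6(x_g+1)\,e^{x_g^2/(2n_g)}\Big\}.$$

*(i) If $\phi$ controls the PFER, or is homogeneous and controls the FWER, then*
$$\phi_i\ge\min\Big\{1,\frac{\Psi_i}{c(x)}\Big\}.$$

*(ii) If $\phi$ controls the FWER, then*
$$\phi_i\ge\min\Big\{1,\frac{\Psi_i}{c(x)K(x)}\Big\}.$$

Since $\prod_g(x_g+1)\le(\bar x+2)^G$ and $12e^{1/2}<20$, the two theorems give the main conclusion.

**Corollary 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold and that $x=X_i$ satisfies $x_g^2\le n_g$ for all $g$. If any valid monotone Bonferroni-type procedure rejects $H_i$ at level $\alpha<1$, then*
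$$\tilde P_i\le12\{20(\bar x+2)^5\}^G\,\alpha .$$
*If no other table satisfies $X_l\ge X_i$, the same is true of every monotone procedure that controls the FWER.*

**Remark 3.1.** Some polynomial factor is unavoidable. Take two groups of size $n$, the null hypothesis of equal rates, $m=1$, and $k\ge17$ with $4k^2\le n$. At the rate $k/n$, Chebyshev's inequality puts both counts in $[k/2,2k]$ with probability above $1/2$. Any procedure controlling the FWER therefore reports more than $1/2$ at some such table $x$.

Now consider the procedure that reports $m\sup_{\theta\in\Theta}f_\theta(x)$ for tables equal to $x$, and $\infty$ for all others. It is monotone and controls the PFER. By Stirling's formula it reports $O(1/k)$ at $x$ when $m=1$.

### 3.3 New step-down and step-up procedures

The next two procedures apply the sequential rejection principle [5] and the e-BH procedure [17].

**Procedure 3.2 (Step-down).** Apply Procedure 3.1, delete the rejected tables, and repeat until there is no new rejection.

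**Procedure 3.3 (Step-up).** Order the values $\tilde P_i$, and let $k^*$ be the largest $k$ with $\tilde P_{(k)}\le k\alpha$. Reject the hypotheses with the $k^*$ smallest values, or none if there is no such $k$.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, Procedure 3.2 has FWER at most $\alpha$, and Procedure 3.3 has false discovery rate at most $\alpha$.*

### 3.4 A prespecified filter

For Fisher's test, the polynomial factor can be avoided if one filter is chosen in advance. Take $G=2$ and the null hypothesis of equal rates. Fix integers $j\ge0$ and $0\le d<n_1$.

For a table $(a,b)$, place $a+b$ events at random among the $n_1+n_2$ subjects. Let $T_r(u)$ be the probability that at least $u$ of them fall among $r$ specified subjects. Thus $P_i=T_{n_1}(a)$.

**Procedure 3.4.** For $X_i=(a,b)$, put $D_i=T_{n_1-d}(\max\{j,a-d\})-P_i$. Report $\hat P_i=K(j,0)P_i/D_i$ if $D_i>0$, and $\hat P_i=\infty$ otherwise.

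**Proposition 3.2.** *Under Assumption 2.1, Procedure 3.4 controls the PFER.*

We claim no optimality for this procedure.

## 4 Power comparisons

Throughout this section there are two groups of size $n$, and the null hypothesis is equality of rates. For a table $x=(a,0)$ and a common rate $p\in(0,1)$, bounding the tail by its first term gives
$$\frac{f_\theta(x)}{S^x_\theta(j,0)}\le\binom aj^{-1}\binom n{a-j}p^{a-j}(1-p)^n\le\binom aj^{-1}.$$
Hence $\Psi_i\le\min_{j\le a}K(j,0)/\binom aj$. Two data sets show that the existing adjustments can be far from the optimum in either direction.

1. Let $X_1=(2k,0)$, and let every other table be $(k,k)$. Procedures 2.1 and 2.2 report $mP_1$, which exceeds one for large $m$. But $K(k+1,0)=1$, so $\tilde P_1\le4(k+2)^8/\binom{2k}{k+1}$ for every $m$. This is exponentially small in $k$.

2. Let $X_1=(k,0)$ with $1\le k^2\le n$, and let every other table be $(k-1,0)$. Procedures 2.1 and 2.2 report at most $2^{-k}$. Letting $m\to\infty$ and then $p\to0$ in (3.1) shows that $\Psi_1\ge1/2$ for large $m$. By Theorem 3.2(ii), every monotone procedure controlling the FWER must then report at least $1/\{1500(k+1)\}$.

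The gain in the first case also occurs with high probability in a simple sampling model.

**Proposition 4.1.** *Let $m\to\infty$ with $(\log m)^2/n\to0$, and fix $\alpha\in(0,1)$ and $\eta>1$. Suppose that every rate equals $(\log m)/n$, except that $\theta_{11}=\eta(\log m)/n$. The following hold under Assumption 2.1, whatever the dependence.*

*(i) If $\eta>e$, Procedure 3.1 rejects $H_1$ with probability tending to one.*

*(ii) If $\eta\le4$, Procedures 2.1 and 2.2 and Bonferroni's procedure reject $H_1$ with probability tending to zero.*

Procedure 3.1 is not told that the null endpoints share a rate.

## 5 A clinical safety example

Zhu and Guo [20] analyze nine skin events in groups of 600 and 650 patients. The counts in the first group are $13,8,4,6,2,4,0,2,1$. The leading table is $(13,3)$, with one-sided Fisher $p$-value about $0.0066$ and Bonferroni value about $0.060$.

Suppose, for illustration, that $j=3$ and $d=10$ had been prespecified. Then $K(3,0)=5$ and $D_1\approx0.99$, so Procedure 3.4 reports about $0.033$. It flags this event at level $0.05$ without any assumption on how events cluster in either group.

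Procedure 3.1 is of no use at these counts, since its polynomial factor is $4\times10^8$.

## 6 Conclusions

For rare events, the quantity $\Psi_i$ determines, up to a polynomial in the tested counts, the smallest adjusted $p$-value below one that a valid monotone Bonferroni-type procedure can report. This holds on every data set, and one explicit procedure attains the bound on all of them at once. The optimal adjustment is not determined by the number of testable tables. It can ignore arbitrarily many testable tables, and it must sometimes pay for untestable ones.

The result has three limitations. First, the polynomial has not been optimized, so Procedure 3.1 serves as a benchmark for very large families and is unsuitable for small trials. Second, the comparison weakens when counts exceed the square roots of the group sizes, and it does not cover procedures that use subject-level records. Third, for procedures that control only the FWER and are not homogeneous, Theorem 3.2(ii) leaves a gap of $K(x)$. We have not determined the optimum for that class when $K(x)$ is large.

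## 7 Appendix

### 7.1 Two lemmas

Put $h_x(\theta)=\prod_g\{1+(n_g-x_g)\theta_g\}$.

**Lemma 7.1.** *Under Assumption 2.1, for all tables $j\le x$,*
$$\sum_{i:\ f_{\theta_i}(x)>0}\frac{S^x_{\theta_i}(j)}{h_x(\theta_i)}\;E\Big(\frac1{K(j)}\,\Big|\,X_i=x\Big)\le2^G .$$

*Proof.* Let $r$ be an integer vector with $j_g\le r_g\le n_g-x_g+j_g$. Let $X_l^r$ be the table of endpoint $l$ among the first $r_g$ subjects of each group, and put $K^r=\#\{l:X^r_l\ge j\}$.

Fix $i$. Given $X_i=x$, the unordered records of group $g$ are distributed as $x_g$ independent records conditioned on having event $i$, together with $n_g-x_g$ independent records conditioned on not having it. Given $X_i^r=j$, the first $r_g$ records have the same description, with the numbers $j_g$ and $r_g-j_g$. In both cases the groups are independent.

Since $j_g\le x_g$ and $r_g-j_g\le n_g-x_g$, the second collection can be realized as a subcollection of the first. Deleting records raises no count, so $1\le K^r\le K(j)$ in this coupling. It follows that
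$$\sum_i\Pr(X_i^r=j)\,E\Big(\frac1{K(j)}\,\Big|\,X_i=x\Big)\le E\,\frac{\#\{i:X_i^r=j\}}{\max\{K^r,1\}}\le1,\tag{7.1}$$
where the sum is over the indices in the statement.

We now average (7.1) over $r$. Consider one group, drop its subscript, and put $N=n-x+j$. Give weight $\nu(N)=1/2$ to $r=N$, and weight $\nu(r)=1/\{2(n-x)\}$ to each $r$ with $j\le r<N$. The weights sum to at most one. Splitting according to the position of success number $j+1$ gives
$$\operatorname{tail}(j;N,p)=\operatorname{bin}(j;N,p)+p\sum_{r=j}^{N-1}\operatorname{bin}(j;r,p).$$
Therefore
$$\operatorname{tail}(j;N,p)\le2\{1+(n-x)p\}\sum_{r=j}^N\nu(r)\operatorname{bin}(j;r,p).$$

Use the product of these weights over the groups. The weighted sum of $\Pr(X_i^r=j)$ is then at least $S^x_{\theta_i}(j)/\{2^Gh_x(\theta_i)\}$. The weights do not depend on $i$, so (7.1) proves the lemma. ∎

**Lemma 7.2.** *If $0\le j\le x\le n/2$, then*
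$$\operatorname{tail}(j;n,p)\le e^{x^2/(2n)}\operatorname{tail}(j;n-x+j,p).$$

*Proof.* Put $N=n-x+j$. Given at least $j$ successes in $n$ trials, select $j$ of them at random. Their positions form a uniformly distributed $j$-subset, which lies within the first $N$ trials with probability $\binom Nj/\binom nj$. Finally,
$$\frac{\binom nj}{\binom Nj}=\prod_{t=0}^{j-1}\Big(1+\frac{x-j}{N-t}\Big)\le e^{2j(x-j)/n}\le e^{x^2/(2n)} .$$
∎

### 7.2 Proof of Theorem 3.1

Let $x=X_i$. For $\theta\in\Theta$ with $f_\theta(x)>0$, let $\psi(\theta)$ be the expression under the supremum in (3.1). We first show that
$$h_x(\theta)\,\psi(\theta)\le(\bar x+2)^G\,\Psi_i .\tag{7.2}$$

Put $M=\sum_gx_g$ and $\Lambda=\sum_g(n_g-x_g)\theta_g$. If $\Lambda\le M+G$, the arithmetic–geometric mean inequality gives $h_x(\theta)\le(1+\Lambda/G)^G\le(\bar x+2)^G$, and (7.2) follows.

Otherwise put $s_0=(M+G)/\Lambda<1$. For $s_0\le s<1$,
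$$\frac{d}{ds}\log\{h_x(s\theta)f_{s\theta}(x)\}\le\frac{G+M}{s}-\Lambda\le0 .$$
Each $S^x_{s\theta}(j)$ is nondecreasing in $s$. Hence $h_x(\theta)\psi(\theta)\le h_x(s_0\theta)\psi(s_0\theta)$. The point $s_0\theta$ belongs to $\Theta$ by Assumption 2.2, and it falls under the first case. This proves (7.2).

Now let $i\in I_0$ and $f_{\theta_i}(x)>0$. Apply (7.2) at $\theta=\theta_i$ and bound the maximum over $j$ by a sum. On the event $X_i=x$,
$$\frac1{\tilde P_i}\le\frac1{2^G(\bar x+2)^{3G}f_{\theta_i}(x)}\sum_{j\le x}\frac{S^x_{\theta_i}(j)}{h_x(\theta_i)K(j)} .$$
This event has probability $f_{\theta_i}(x)$. Take expectations, sum over $i\in I_0$, and apply Lemma 7.1 to each pair $(x,j)$:
$$\sum_{i\in I_0}E\frac1{\tilde P_i}\le\sum_x\frac{\prod_g(x_g+1)}{(\bar x+2)^{3G}}\le\sum_x\prod_g\frac1{(x_g+2)^2}\le\Big(\frac{\pi^2}6-1\Big)^G\le1 .$$
Since $V_\alpha\le\alpha\sum_{i\in I_0}1/\tilde P_i$, we obtain $EV_\alpha\le\alpha$. ∎

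### 7.3 Proof of Theorem 3.2

We may assume that $\phi_i<1$. Fix $\alpha\in(\phi_i,1)$, and fix $\theta\in\Theta$ with $f_\theta(x)>0$. The given data are held fixed, so the numbers $K(j)$ are constants. We construct a distribution under which every hypothesis is true, and which often produces the table $x$ together with other tables dominated by the given ones.

**Step 1: the construction.** Put
$$s_g(u)=\operatorname{tail}(u;n_g,\theta_g),\qquad s(j)=\prod_gs_g(j_g),$$
$$\mu=\min_{j\le x}\frac{K(j)}{s(j)},\qquad \kappa=\prod_g(x_g+1).$$
Define the positive integers
$$r=\lceil\mu s(x)\rceil,\qquad L=\Big\lceil\frac{\mu}{6\cdot3^G\kappa r}\Big\rceil,\qquad L_g=\Big\lceil\frac1{2s_g(x_g)}\Big\rceil .$$
Since $\mu s(x)\le K(x)$, we have $r\le K(x)$.

Give each subject of group $g$ independent Bernoulli$(\theta_g)$ variables labelled $1,\dots,L_g$. Let $Z_{gu}$ be the group total of the variables labelled $u$. There are $L$ *base endpoints*. Each chooses one label in each group, uniformly and independently of everything else. It occurs in a subject when that subject's variable with the chosen label equals one.

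Call the base tables $Y_1,\dots,Y_L$. The *full family* consists of $r$ identical copies of each base endpoint.

For every fixed choice of labels, both families satisfy Assumption 2.1, and every endpoint has rates $\theta$. The error bounds for $\phi$ hold for each choice, so they also hold when the labels are random.

**Step 2: a favorable event.** Let $A_1$ be the event that $Y_1=x$ and that $Z_{gu}\le x_g$ for all $g,u$. Then
$$\Pr(A_1)\ge f_\theta(x)\prod_g\{1-(L_g-1)s_g(x_g)\}\ge2^{-G}f_\theta(x).$$

Given $A_1$, the groups remain independent and every $Y_l$ is at most $x$. In group $g$, an endpoint $l\ge2$ shares the label of endpoint 1 with probability $1/L_g\le2s_g(x_g)$. Otherwise its count is a binomial variable conditioned to be at most $x_g$. So for $u\le x_g$,
$$\Pr(Y_{lg}\ge u\mid A_1)\le2s_g(x_g)+s_g(u)\le3s_g(u).$$
It follows that
$$\Pr(Y_l=j\mid A_1)\le3^Gs(j)\le3^GK(j)/\mu\qquad(j\le x).\tag{7.3}$$

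On $A_1$, put $W=\sum_{l\ge2}1/K(Y_l)$. There are $\kappa$ tables $j\le x$, so (7.3) gives
$$E(W\mid A_1)\le\frac{(L-1)3^G\kappa}{\mu}\le\frac1{6r}.$$
It also gives
$$\Pr(Y_l=x\text{ for some }l\ge2\mid A_1)\le(L-1)3^Gs(x)\le\frac16 .$$

Let $B_1$ be the part of $A_1$ on which $W\le1/(2r)$ and no other base table equals $x$. By Markov's inequality, $\Pr(B_1\mid A_1)\ge1-\frac13-\frac16=\frac12$.

Define $B_2,\dots,B_L$ symmetrically. These events are disjoint, because $Y_l$ is the only base table equal to $x$ on $B_l$. Thus $q=\Pr(B_1\cup\dots\cup B_L)$ satisfies
$$rq\ge rL\,2^{-G-1}f_\theta(x)\ge\frac{\mu f_\theta(x)}{12\cdot6^G\kappa}.\tag{7.4}$$

**Step 3: domination.** On $B_1$, we match the $rL$ tables of the full family to distinct given tables that are at least as large.

First match the $r$ copies of $Y_1=x$, sending one of them to the given table $i$. This is possible because $r\le K(x)$.

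Next order the other base tables by increasing $K(Y_l)$. The one in position $t$ satisfies $t/K(Y_l)\le W\le1/(2r)$, so
$$K(Y_l)\ge2rt\ge r(t+1).$$
When its turn comes, only $rt$ given tables have been used. At least $r$ suitable tables remain for its copies, and the matching can be completed.

Consequently, the tables accompanying any one copy of $Y_1$ arise from the given tables other than $i$ by deletions and by lowering counts. By monotonicity, every copy of $Y_1$ has adjusted $p$-value at most $\alpha$ in the full family. The same holds for $Y_l$ on $B_l$.

**Step 4: the error bounds.** There are three cases.

- If $\phi$ controls the PFER, the full family has at least $r$ false rejections with probability at least $q$. Hence $rq\le\alpha$.
- If $\phi$ is homogeneous, then on $B_l$ the table $Y_l$ has adjusted $p$-value at most $\alpha/r$ in the base family, because $\alpha<1$. FWER control at level $\alpha/r$ gives $rq\le\alpha$.
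- If $\phi$ controls only the FWER, then $q\le\alpha$. Hence $rq\le K(x)\alpha$.

By Lemma 7.2 and (7.4),
$$f_\theta(x)\min_{j\le x}\frac{K(j)}{S^x_\theta(j)}\le\mu f_\theta(x)\prod_ge^{x_g^2/(2n_g)}\le c(x)\,rq .$$
Insert the appropriate bound on $rq$, take the supremum over $\theta$, and let $\alpha$ decrease to $\phi_i$. ∎

### 7.4 Proof of Proposition 3.1

Consider the first round in which Procedure 3.2 rejects a true hypothesis $H_i$. All the tables in $I_0$ are still present. By monotonicity, the value $\tilde P_i$ computed from $I_0$ alone is at most $\alpha$. By Theorem 3.1 applied to the family $I_0$, the probability that this happens for some $i\in I_0$ is at most $\alpha$.

For Procedure 3.3, every rejected hypothesis satisfies $1/k^*\le\alpha/\tilde P_i$. The proportion of false rejections is therefore at most $\alpha\sum_{i\in I_0}1/\tilde P_i$, whose expectation is at most $\alpha$. ∎

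### 7.5 Proof of Proposition 3.2

Let $A_l'$ be the count of endpoint $l$ among the first $n_1-d$ subjects of group 1. Put
$$K'=\#\{l:A_l'\ge j\},\qquad W_l=\frac{\mathbf 1\{A_l'\ge j\}}{\max\{K',1\}}.$$
Then $\sum_lW_l\le1$. It suffices to prove that $\Pr(\hat P_i\le\alpha)\le\alpha EW_i$ for each $i\in I_0$. If the common rate is 0 or 1, then $P_i=1$ and there is no rejection.

Otherwise, generate the indicators of event $i$ in both groups. Independently, draw two independent sequences of independent group-1 records, the first conditioned on having event $i$ and the second on not having it. Assign these records in order to the subjects of group 1, according to their indicators.

Condition on both sequences and on the total $X_{i1}+X_{i2}$. The indicators are then uniformly arranged. Group 1 consists of the first $X_{i1}$ records of the first sequence and the first $n_1-X_{i1}$ of the second. Thus $\hat P_i$ is a function of $X_{i1}$.

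If no possible value of $X_{i1}$ leads to rejection, there is nothing to prove. Otherwise let $a$ be the smallest such value, and let $P,D,K$ be the corresponding values of $P_i,D_i,K(j,0)$. The event
$$\{A_i'\ge\max(j,a-d),\ X_{i1}<a\}$$
has conditional probability at least $D>0$. On it, $A_i'\le a$ and $n_1-d-A_i'\le n_1-a$. So the first $n_1-d$ records are among those that form group 1 when $X_{i1}=a$. Hence $1\le K'\le K$ and $W_i\ge1/K$.

The conditional expectation of $W_i$ is therefore at least $D/K$. The conditional probability of rejection is at most $P\le\alpha D/K$. Averaging completes the proof. ∎

### 7.6 Proof of Proposition 4.1

Put $\ell=\log m$ and $X_1=(a,b)$. Then $a/\ell\to\eta$ and $b/\ell\to1$ in probability. The statements about random quantities below hold with probability tending to one.

(i) Fix $\zeta\in(e,\eta)$ and put $j=\lceil\zeta\ell\rceil$. By Chernoff's bound, a null count reaches $j$ with probability at most $\exp\{-\ell(\zeta\log\zeta-\zeta+1)\}=o(1/m)$. Hence $K(j,0)=1$. By Lemma 7.2,
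$$\Psi_1\le\{1+o(1)\}\sup_{0<p<1}\frac{\operatorname{bin}(a;n,p)\operatorname{bin}(b;n,p)}{\operatorname{tail}(j;n,p)} .$$

If $np\ge2\ell$, the ratio is at most $\Pr\{\mathrm{Bin}(n,2\ell/n)\le1.5\ell\}\le e^{-\ell/16}$. If $np<2\ell$, it is at most
$$\frac{\operatorname{bin}(a;n,p)}{\operatorname{bin}(j;n,p)}\le\Big\{\frac{np}{(1-p)j}\Big\}^{a-j}\le0.8^{\,a-j}.$$
So $\Psi_1\le e^{-\delta\ell}$ for some fixed $\delta>0$. The factor in Procedure 3.1 is $O(\ell^8)$, and therefore $\tilde P_1\to0$ in probability.

(ii) The $p$-value $P_1$ is at least the hypergeometric probability of the observed table. Since $\ell^2/n\to0$, this probability equals
$$\{1+o(1)\}\binom{a+b}a2^{-a-b}=m^{-J(\eta)+o(1)},$$
where
$$J(\eta)=\eta\log\frac{2\eta}{1+\eta}+\log\frac2{1+\eta}.$$
The function $J$ increases for $\eta>1$, and $J(4)<0.97$. Thus $P_1\ge t=m^{-0.97}$.

By Markov's inequality, at least half of the tables have totals $M_l\in[1.5\ell,3\ell]$. For these, $p_l^*\le2^{-1.5\ell}<t$. Successive hypergeometric probabilities have ratio
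$$\frac{(u+1)(n-M_l+u+1)}{(n-u)(M_l-u)}\le2M_l\qquad(0\le u<M_l).$$
So successive attainable $p$-values have ratio at most $1+2M_l\le7\ell$, and $F_l(t)\ge t/(7\ell)$. Hence
$$\sum_lF_l(P_1)\ge\frac{m^{0.03}}{14\ell}\to\infty .$$
The adjusted $p$-values of the other two procedures are at least as large. ∎
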